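# A TRADE-OFF BETWEEN THE LENGTH OF A FIXED FACTORABLE FORM AND THE NUMBER OF BRANCH-AND-BOUND REGIONS

Claude

*Autonomous unpublished manuscript*

Quadratic functions of $n$ variables are to be minimized on a cube, using a factorable form of length $N$ which is fixed before the objective is known. For every such form, and every rule for splitting the ranges of its factors, some objective requires $S$ regions, where $\log N\cdot\log 2S\ge\kappa n$ and $\kappa>0$ is an absolute constant. This remains true when each factor has its own variable and each operation is replaced by its exact convex hull. For the family of objectives used, the bound is attained within a factor $O(\log^2 n)$.

## 1. Introduction

McCormick's method [15] writes a problem as a list of factors, builds a convex underestimating problem from the list, and improves it by splitting the range of a factor. The list is not unique, and its choice affects the bounds [14, 18]. It also affects the search, since a well-chosen factor provides a new way to split. Later methods strengthen the bounds by giving each factor its own variable [19]. This paper asks how much all these freedoms can achieve together.

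Two kinds of lower bound are known. The first fixes a formulation and allows branching [2, 6, 11, 13]. The second allows any formulation independent of the objective, but no branching [5, 9, 20]. A variant of the second bounds the number of integer variables [3], which does not bound the size of a tree. Closest to the present work are the bounds of Fawzi [8] and of Song and Parrilo [17] for approximations of the semidefinite cone. Their exponents are at most of order $\sqrt n$. Results of the second kind do not extend directly to branch-and-bound, because the tree changes with the objective and may be exponentially deep.

The bound proved here covers all objective-independent forms and all trees at once, which appears to be new. A form of polynomial length needs $2^{\Omega(n/\log n)}$ regions for some quadratic objective. For the objectives used, the least possible product $NS$ is $2^{n^{1/2+o(1)}}$ when intermediate factors may be split, as in [15]. It is $2^{\Omega(n)}$ when only the original variables may be split.

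The class of methods is defined in Section 2. Section 3 constructs a small family of large sets, one of which lies inside a leaf of any small tree. Section 4 shows that the objectives remain hard on any large set. The lower bound, and a form which nearly attains it, are in Section 5. A summary follows. Throughout, $\log$ has base 2.

## 2. Outline of the methods considered

Let $G$ be the set of points of $[-1,1]^n$ whose coordinates are multiples of $n^{-2}$. For $u\in G$ consider

$$(\mathrm A_u)\qquad \text{minimize } f_u(x)=\sum_{i,j}u_iu_jx_ix_j=(u\cdot x)^2,\quad\text{subject to } x\in[-1,1]^n .$$

The solution value is zero.

A *formulation* of length $N\ge2$ and arity $r$ consists of:

- real functions $X^1,\dots,X^N$ on $G$, called *factors*;
- at most $N$ sets of indices, called *groups*, each with at most $r$ members, which together cover all the indices.

Write $X=(X^1,\dots,X^N)$. It is required that for each $u$ there be an affine function $\ell_u$ with $f_u=\ell_u(X)$ on $G$. The factors and groups do not depend on $u$. They are otherwise arbitrary.

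For nonempty $R\subseteq G$ define

$$P(R)=\{w\in\operatorname{aff}X(R)\mid w_J\in\operatorname{conv}X_J(R)\text{ for every group }J\},$$

$$v_u(R)=\min\{\ell_u(w)\mid w\in P(R)\},$$

and put $v_u(\emptyset)=+\infty$. The polytope $P(R)$ enforces every linear identity among the factors, and the exact hull of each group over $R$.

A *tree* is a finite binary tree whose nodes are sets. The children of a node $R$ are

$$R\cap\{X^i\le t\}\quad\text{and}\quad R\cap\{X^i\ge t\}$$

for some $i$ and some real $t$. A tree with root $G$ *solves* $(\mathrm A_u)$ *within* $\epsilon$ if $v_u(R)\ge-\epsilon$ at every leaf. The tree may depend on $u$ in any way.

To place the method of [15] in this class, list every intermediate result as a factor. Each factor is then a variable, a function of one earlier factor, or a sum or product of two earlier factors. Let each factor form a group with its arguments, so that $r=3$. The objective is a linear combination of factors, and $u$ enters only through its coefficients.

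**Lemma 1.** *Let $R$ be the set of points of $G$ in a region $a_i\le X^i(x)\le b_i$, $i=1,\dots,N$. The value of McCormick's underestimating problem for this region is at most $v_u(R)$.*

**Proof.** Let $w\in P(R)$, and let $x$ consist of the coordinates of $w$ belonging to the variables. Clearly $a_i\le w_i\le b_i$. We show by induction that the convex and concave estimators of [15] satisfy $c^i(x)\le w_i\le C^i(x)$.

If $X^i=T(X^p)$, and $e_T$ is the convex envelope of $T$ on $[a_p,b_p]$ with minimizer $z_{\min}$, then

$$w_i\ge e_T(w_p)\ge e_T[\operatorname{mid}\{c^p(x),C^p(x),z_{\min}\}]=c^i(x).$$

The first inequality is Jensen's. The second holds because the middle value minimizes $e_T$ on $[c^p(x),C^p(x)]\cap[a_p,b_p]$.

If $X^i=X^pX^q$, the two affine underestimates of the product hold on the hull of the group. Replacing $w_p$ and $w_q$ by their estimators, according to the signs of the coefficients, can only lower them. Sums and upper estimates are treated in the same way.

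Thus $x$ is feasible for the underestimating problem, with value at most $\ell_u(w)$. ∎

Since $f_u\ge0$, a run of that method which stops with tolerance $\epsilon$ and $S$ regions gives a tree with $S$ leaves solving $(\mathrm A_u)$ within $\epsilon$.

The next lemma is the duality step of Yannakakis [20].

**Lemma 2.** *If $R\ne\emptyset$ and $v_u(R)\ge-\epsilon$, then $f_u+\epsilon=\sum_Jh_J$ on $R$, where each $h_J$ is an affine function of $X_J$ which is nonnegative on $R$.*

**Proof.** The polytope $P(R)$ is described by equations which hold on $X(R)$, and by inequalities which each involve one group. Apply linear programming duality and collect the terms by group. ∎

*Comments*

The auxiliary variable method is also covered, since its relaxed feasible set contains $P(R)$. Any valid linear inequality from a fixed list is covered by making its slack a factor.

Bound tightening which does not use the objective leaves $R$ unchanged, so it costs nothing. A tightening step which uses the relaxation and an objective cutoff removes a set $R\cap\{\pm X^i>t\}$ whose lower bound reaches the cutoff. As $G$ is finite, this counts as one split and one leaf.

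The form is required to be independent of the objective, as in the theory of extended formulations. Some restriction is unavoidable, since any objective $f$ with minimum $v^*$ can be rewritten as $\max(f,v^*)$. The functions $f_u$ are in fact convex, and a form containing the factor $(u\cdot x)^2$ solves $(\mathrm A_u)$ at once. The question is what one form can do for all $u$.

## 3. Procedure for finding a set which is not split

In this section $(Q,\gamma)$ is a finite measure space without atoms, and $X^1,\dots,X^N$ are measurable functions on it. The idea of peeling off small sets comes from the product method of Impagliazzo and Williams [12]. Recursion on the smaller subtree is used in [1], and the halving scheme resembles that of [16].

**Lemma 3.** *Let $q=(7N)^{\lceil\log S\rceil}$. There are at most $q$ subsets of $Q$, each of measure $\gamma(Q)/q$, such that every tree with root $Q$ and at most $S$ leaves has a leaf containing one of them.*

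**Proof.** Put $p=\gamma(Q)/q$. The sets to be chosen, all of measure $p$, are called *cells*. A tree is *caught* if one of its leaves contains a cell. Define

$$k_0=1,\quad l_0=0,\quad k_{j+1}=l_j+(2N+1)k_j,\quad l_{j+1}=2l_j+2Nk_{j+1}.$$

Since $k_{j+1}\ge4k_j$, induction gives $l_j\le4Nk_j$, and hence $k_j\le(7N)^j$. Two statements are proved together.

$(\mathrm I_j)$ In any set $B$ of measure at least $k_jp$, one can choose $k_j$ cells which catch every tree with at most $2^j$ leaves whose root contains $B$.

$(\mathrm{II}_j)$ From any set $B$ of measure at least $l_jp$, one can remove measure $l_jp$ and choose $l_j$ cells, with the following effect. Suppose the root of a tree contains $B$, and fewer than $2^j$ leaves lie outside the subtree of a node $R$. Then either the tree is caught or $R$ contains what remains of $B$.

Both are trivial for $j=0$.

Statement $(\mathrm I_j)$ permits the following operation, called *peeling at level $j$*. Take the $2N$ functions $\psi=\pm X^i$ in turn. For each, remove from the current set a subset $B_\psi$ of measure $k_jp$ on which $\psi$ is largest. Thus for some $t_\psi$ we have $\psi\ge t_\psi$ on $B_\psi$ and $\psi\le t_\psi$ on the rest. Choose cells in $B_\psi$ by $(\mathrm I_j)$.

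Suppose a node $R$ contains the set being peeled, and its child $R\cap\{\psi\ge t\}$ has at most $2^j$ leaves. If $t\le t_\psi$, this child contains $B_\psi$ and the tree is caught. Otherwise the other child contains the remainder.

To obtain $(\mathrm I_{j+1})$, apply $(\mathrm{II}_j)$, peel at level $j$, and apply $(\mathrm I_j)$ to the remainder. A tree with one leaf is certainly caught. In any other tree with at most $2^{j+1}$ leaves, start at the root and move to a child with more than $2^j$ leaves for as long as possible. Fewer than $2^j$ leaves lie outside the subtree reached, and each child of its root has at most $2^j$ leaves. The three stages therefore apply in succession, and the tree is caught.

To obtain $(\mathrm{II}_{j+1})$, apply $(\mathrm{II}_j)$, peel at level $j+1$, and apply $(\mathrm{II}_j)$ again. Assume the tree is not caught. On the path from the root to $R$, let $R'$ be the last node with fewer than $2^j$ leaves outside its subtree. After the first stage the remainder lies in $R'$, which suffices if $R'=R$.

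Otherwise let $R''$ be the next node on the path. Its sibling has fewer than $2^{j+1}$ leaves, so after peeling the remainder lies in $R''$. Fewer than $2^j$ leaves below $R''$ are outside the subtree of $R$, so the last stage places the remainder in $R$.

The lemma is $(\mathrm I_j)$ with $j=\lceil\log S\rceil$. ∎

## 4. On inner products of points from large sets

From now on $\gamma$ is the standard Gaussian measure on $\mathbb R^n$. For a probability measure $\alpha$, let $m_\alpha$ be its mean, $\Sigma_\alpha$ its covariance matrix, and

$$D(\alpha)=\int\ln(d\alpha/d\gamma)\,d\alpha$$

its relative entropy. Let $\lambda_i$ be the eigenvalues of $\Sigma_\alpha$. A Gaussian maximizes entropy for given mean and covariance, so

$$2D(\alpha)\ge|m_\alpha|^2+\sum_i(\lambda_i-1-\ln\lambda_i).$$

Also $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\ln\lambda)$ for $\lambda>0$. With $D=D(\alpha)$, it follows that

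$$|m_\alpha|^2\le2D,\qquad \sum_i|\lambda_i-1|\le2\sqrt{nD}+4D,\qquad \|\Sigma_\alpha-I\|_F^2\le4D\max(1,\|\Sigma_\alpha\|).\tag{1}$$

Here $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For the middle bound, the Cauchy–Schwarz inequality shows that the sum $\Delta$ satisfies $\Delta^2\le4D(n+\Delta)$.

The following lemma is a version of the projection argument of Chakrabarti and Regev [4]. A discrete relative is used in [5].

**Lemma 4.** *Let $0<\theta<1$, and let $z$ have law $\beta$, with $D(\beta)\le\theta^3n$. There are an orthogonal projection $\Pi$ of rank at most $\theta n/2$ and a set $F$ with $\gamma(F)\le2e^{-\theta^2n/32}$ such that, for all $y\notin F$ and all real $s$,*

$$\left|\mathbb E\,e^{is\,y\cdot z/\sqrt n}-e^{-s^2/2}\,\mathbb E\,e^{is\,(\Pi y)\cdot z/\sqrt n}\right|\le(2+s^2)\theta.\tag{2}$$

**Proof.** Start with $\Pi=0$, and let $\zeta$ be a standard normal variable independent of $z$. Suppose that for some unit vector $e\in\ker\Pi$, the laws of $(\Pi z,e\cdot z)$ and $(\Pi z,\zeta)$ differ by more than $\theta$ in total variation. Add $e$ to the range of $\Pi$.

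By the chain rule and Pinsker's inequality, this increases the relative entropy of $\Pi z$ by at least $2\theta^2$. That entropy never exceeds $D(\beta)$, so the process stops after at most $\theta n/2$ steps.

Put $\sigma(y)^2=|y-\Pi y|^2/n$ and $F=\{y\mid|\sigma(y)^2-1|>\theta\}$. The usual chi-squared tail bound gives the estimate for $\gamma(F)$. For $y\notin F$, take $e$ in the direction of $y-\Pi y$. Replacing $e\cdot z$ by $\zeta$ changes the first expectation in (2) by at most $2\theta$. Replacing $\sigma(y)$ by 1 then changes it by at most $s^2\theta/2$. ∎

Inner products between two large sets may typically be far from zero. The next lemma reweights the sets to bring them near zero. Its conclusion is in the spirit of Frankl and Rödl [10]. The idea of spending entropy to control a covariance matrix is found in Eldan [7].

**Lemma 5.** *For a sequence of dimensions $n\to\infty$, let $A,B\subset\mathbb R^n$ be bounded Borel sets of Gaussian measure $e^{-o(n)}$. There are probability measures $\alpha$ on $A$ and $\beta$ on $B$, with densities at most $e^{o(n)}$ relative to $\gamma$, which have the following property. Let $y\sim\alpha$ and $z\sim\beta$ be independent, and put $g=y\cdot z/\sqrt n$. Along a subsequence, $g^2$ is uniformly integrable and $g$ converges in law to $\mu+\zeta$, where $\mu$ is a real constant and $\zeta$ is standard normal.*

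**Proof.** By passing to subsets of at least half the measure, assume that $A$ and $B$ are compact. For $0<\eta\le1$ define

$$\Phi(\alpha,\beta)=D(\alpha)+D(\beta)+\eta(\operatorname{tr}\Sigma_\alpha+\operatorname{tr}\Sigma_\beta-2n)+2\,\mathbb E|y\cdot z|.$$

Consider first the normalized restrictions of $\gamma$ to $A$ and $B$. Their relative entropies are $o(n)$. By (1), their second moment matrices have Frobenius norm $o(n)$, so $\mathbb E(y\cdot z)^2=o(n^2)$. Thus $\Phi$ is at most $o(n)$ at this pair, uniformly in $\eta$. Choose $\eta\to0$ so slowly that this value is at most $\eta^2n$.

Let $(\alpha,\beta)$ minimize $\Phi$. A minimizer exists by weak compactness and lower semicontinuity. With $D=D(\alpha)+D(\beta)$, (1) gives

$$D-\eta(4\sqrt{nD}+4D)\le\eta^2n,\qquad\text{so that}\qquad D=O(\eta^2n).\tag{3}$$

*Densities.* For any law of $y$, the trace of the covariance is $\min_m\mathbb E|y-m|^2$. Hence $\alpha$ also minimizes $D(\tilde\alpha)+\int U\,d\tilde\alpha$ over probability measures $\tilde\alpha$ on $A$, where

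$$U(y)=\eta|y-m_\alpha|^2+2\,\mathbb E_\beta|y\cdot z|\ge0.$$

The minimum value $V$ is $o(n)$. By the Gibbs variational principle, the density of $\alpha$ on $A$ is $e^{V-U}\le e^{o(n)}$. The same argument applies to $\beta$.

*Covariances.* Write $y'=y-m_\alpha$ and $z'=z-m_\beta$. For vectors $d,e$ and small real $t$, multiply $\alpha$ by $1+t\,d\cdot y'$ and $\beta$ by $1+t\,e\cdot z'$. The coefficient of $t^2$ in $\Phi$ must be nonnegative:

$$\tfrac12d^{\mathsf T}\Sigma_\alpha d+\tfrac12e^{\mathsf T}\Sigma_\beta e-\eta|\Sigma_\alpha d|^2-\eta|\Sigma_\beta e|^2+2\,\mathbb E\big[(d\cdot y')(e\cdot z')\,|y\cdot z|\big]\ge0.\tag{4}$$

Taking $e=0$, and then $d=0$, shows that both covariance matrices have norm at most $1/(2\eta)$. By (1) and (3),

$$\|\Sigma_\alpha-I\|_F^2+\|\Sigma_\beta-I\|_F^2=O(\eta n)=o(n).\tag{5}$$

*Fluctuations.* Write $g=\mu_n+\xi+\omega$, where

$$\mu_n=\frac{m_\alpha\cdot m_\beta}{\sqrt n},\qquad\xi=\frac{y'\cdot z'}{\sqrt n},\qquad\omega=\frac{m_\alpha\cdot z'+y'\cdot m_\beta}{\sqrt n}.$$

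The bounds on the means and covariances give $\mathbb E\omega^2=O(\eta)$. Also $\mathbb E\xi=0$, and $\mathbb E\xi^2=\operatorname{tr}(\Sigma_\alpha\Sigma_\beta)/n\to1$ by (5).

Centering a measure does not increase its relative entropy. Apply Lemma 4 to $z'$, with $\theta\to0$ chosen so that $D\le\theta^3n$ and $\theta^2n\to\infty$. The probability that $y'\in F$ is at most $(D+\ln2)/\ln(1/\gamma(F))$, which tends to zero. Further, by (5) and the bound on the rank of $\Pi$,

$$\mathbb E\big((\Pi y')\cdot z'\big)^2\le\|\Pi\Sigma_\alpha\Pi\|_F\,\|\Pi\Sigma_\beta\Pi\|_F=o(n).$$

Therefore (2) gives $\mathbb Ee^{is\xi}\to e^{-s^2/2}$. So $\xi$ converges in law to $\zeta$. Its second moment also converges, and hence $\xi^2$ is uniformly integrable.

*Mean.* In (4) let $d$ run through the coordinate vectors, take $e=d$, and add. Do the same with $e=-d$. After division by $2n$ the two results give

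$$\big|\mathbb E[\xi\,|g|]\big|\le\frac{\operatorname{tr}\Sigma_\alpha+\operatorname{tr}\Sigma_\beta}{4n}=\tfrac12+o(1).\tag{6}$$

Suppose $\mu_n\to+\infty$ along a subsequence. Then $|g|-\mu_n$ equals $\xi+\omega$ with probability tending to one, and its absolute value never exceeds $|\xi+\omega|$. By uniform integrability,

$$\mathbb E[\xi\,|g|]=\mathbb E[\xi(|g|-\mu_n)]\to1,$$

contrary to (6). If $\mu_n\to-\infty$, the limit is $-1$, which is also impossible. Thus $\mu_n$ is bounded, and any subsequence on which it converges has the required properties. ∎

**Lemma 6.** *There is a constant $\delta>0$ such that the following holds for all large $n$. Let $A,B$ be Borel subsets of the ball of radius $n$ about the origin, each of Gaussian measure at least $e^{-\delta n}$. Let $L_1,\dots,L_M$ be linear spaces of bounded Borel functions on $B$, with $M\le e^{\delta n}$ and $\dim L_j\le\delta n$. Then for some $y\in A$ there are no nonnegative functions $h_j\in L_j$ satisfying*

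$$\Big|\sum_jh_j(z)-(y\cdot z)^2-n\Big|\le\sqrt n\quad\text{for all }z\in B.\tag{7}$$

**Proof.** Assume the contrary. Then there is a sequence of examples, with $n\to\infty$ and $\delta\to0$, in which (7) can be satisfied for every $y\in A$. Take $\alpha$, $\beta$, $g$ and $\mu$ from Lemma 5.

Let $\mathcal P_j$ be the set of $p\in L_j$ with $0\le p\le2Mn^4$ and $\mathbb E_\beta p=1$. In the norm of $L^1(\beta)$, this is a subset of the unit ball of a space of dimension at most $\delta n$. It therefore contains a $\theta$-net with at most $(3/\theta)^{\delta n}$ members.

For every net member $p$, the measure $p\beta$ has density at most $e^{o(n)}$, and so relative entropy $o(n)$, uniformly in $p$. Apply Lemma 4 to each of these measures, and let $F^*$ be the union of the exceptional sets. If $\theta\to0$ slowly enough, the hypothesis of that lemma holds, and

$$\alpha(F^*)\le e^{o(n)}\,M\,(3/\theta)^{\delta n}\cdot2e^{-\theta^2n/32}\to0.$$

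Fix $s=3$. For $y\notin F^*$ and every $p\in\mathcal P_j$, (2) gives

$$|\mathbb E_\beta[p\,e^{isg}]|\le e^{-s^2/2}+O(\theta).\tag{8}$$

Fix $y\in A\setminus F^*$, and take functions $h_j$ as in (7). Each is at most $2n^4$. Those with $\mathbb E_\beta h_j<1/M$ have total mean at most 1. Each of the others, divided by its mean, belongs to $\mathcal P_j$. Adding the corresponding inequalities (8) and dividing by $n$ gives

$$\big|\mathbb E_\beta[(1+g^2)e^{isg}]\big|\le\big(e^{-s^2/2}+o(1)\big)\,\mathbb E_\beta[1+g^2],$$

uniformly in $y$.

Now integrate with respect to $\alpha$. By uniform integrability, $F^*$ contributes $o(1)$ and we may pass to the limit. Since

$$\mathbb E\big[(1+(\mu+\zeta)^2)e^{is(\mu+\zeta)}\big]=e^{is\mu-s^2/2}\big(2+(\mu+is)^2\big),$$

the result is $|2+(\mu+is)^2|\le2+\mu^2$. But

$$|2+(\mu+is)^2|^2=(2+\mu^2)^2+s^2(s^2-4+2\mu^2),$$

and the last term is positive for $s=3$. This is a contradiction. ∎

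## 5. Number of regions needed to solve the quadratic problems

**Theorem 1.** *There is a constant $\kappa>0$ such that, for all large $n$ and every formulation of length $N$ and arity $r$ in the sense of Section 2, the following statements hold.*

(a) *If each problem $(\mathrm A_u)$, $u\in G$, is solved within $\kappa n$ by some tree with at most $S$ leaves, then*

$$r+\log N\cdot\log2S\ge\kappa n.$$

(b) *If in addition these trees split only the variables $x_i$, then*

$$r+\log N+\log S\ge\kappa n.$$

**Proof.** Take $\delta$ from Lemma 6. Choose a constant $K$ so that $Q=[-K,K]^n$ has $\gamma(Q)\ge e^{-\delta n/4}$. For $z\in Q$, let $\rho(z)\in G$ be obtained by rounding each coordinate of $z/K$ to the nearest multiple of $n^{-2}$.

Suppose the inequality in (a) or (b) fails, with $\kappa$ sufficiently small. We first construct a family $\mathcal B$ of subsets of $Q$ such that:

- $\mathcal B$ has at most $e^{\delta n/4}$ members;
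- each member has measure at least $e^{-\delta n/4}\gamma(Q)$;
- each of the trees has a leaf $R$ for which $\rho^{-1}(R)$ contains a member.

In case (a), apply Lemma 3 to the functions $X^i\circ\rho$. This suffices because $\log q\le4\log N\cdot\log2S\le4\kappa n$.

In case (b), some leaf has a preimage which is a box of measure at least $\gamma(Q)/S$. An increasing change of each coordinate identifies the normalized measure on $Q$ with volume on $[0,1]^n$. Fix a small $\sigma>0$, and take $\kappa\le\sigma^2$.

At most $\sigma n$ sides of the box are shorter than $1-\sigma$. Shrink each of these to an open dyadic interval of at least a quarter of its length. Shrink every other side to $(\sigma,1-\sigma)$. The depths of the dyadic intervals total at most $\log S+2\sigma n\le3\sigma n$, so the new box has volume at least $(1-2\sigma)^n2^{-3\sigma n}$.

The new box is specified by its set of short sides and by their binary addresses, separated by commas. The number of possibilities is therefore at most

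$$3^{4\sigma n+1}\sum_{k\le\sigma n}\binom nk.$$

For small enough $\sigma$, these boxes form the required family.

In either case, assign to each $y\in Q$ a member of $\mathcal B$ supplied by the tree for $u=\rho(y)$, the choice depending only on $u$. Some $B\in\mathcal B$ is assigned to a Borel set $A$ with $\gamma(A)\ge e^{-\delta n/2}$. Also $\gamma(B)\ge e^{-\delta n/2}$, and both sets lie in the ball of radius $n$.

For each group $J$, let $L_J$ be spanned on $B$ by the constant 1 and the functions $X^i\circ\rho$, $i\in J$. There are at most $N\le e^{\delta n}$ such spaces, each of dimension at most $r+1\le\delta n$.

Take $\kappa\le K^{-4}$, and apply Lemma 2 with $\epsilon=K^{-4}n$. For each $y\in A$ it gives nonnegative $h_J\in L_J$ with

$$\sum_Jh_J(z)=K^4\big(\rho(y)\cdot\rho(z)\big)^2+n\quad\text{for }z\in B.$$

The numbers $\rho(y)\cdot\rho(z)$ and $y\cdot z/K^2$ differ by at most $1/n$, and both are at most $n$ in absolute value. The right-hand side therefore differs from $(y\cdot z)^2+n$ by at most $2K^4$. For large $n$ this gives (7) for every $y\in A$, contrary to Lemma 6. ∎

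The same proof allows a method to choose, after seeing $u$, any one of $e^{\delta n/4}$ formulations of length $N$ and arity $r$. Fixing the choice along with $B$ still leaves $\gamma(A)\ge e^{-3\delta n/4}$.

The product in (a) cannot be replaced by the sum in (b), even for the original estimators of [15].

**Theorem 2.** *For $n\ge2$ and each integer $k$ with $1\le k\le n$, there is a factorable form, using only multiplication by constants, sums and products, with*

$$\log N=O\big((n/k)\log n\big),$$

*which has the following property. For every $u\in G$, splitting the ranges of $k$ factors gives $S=(2nk)^k$ regions, on each of which McCormick's underestimating problem has value at least $-1/4$. In particular, $\log N\cdot\log2S=O(n\log^2n)$.*

**Proof.** Divide the variables into $k$ blocks of size at most $\lceil n/k\rceil$. For each block, include every linear form in its variables whose coefficients are multiples of $n^{-2}$ in $[-1,1]$. There are at most $(2n^2+1)^{\lceil n/k\rceil}$ of these for each block. Include also the product of every two such forms. This gives the stated length.

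Given $u$, let $Y_p$ be the part of $u\cdot x$ belonging to block $p$. Then $f_u=\sum_{p,q}Y_pY_q$ is a sum of factors. Split the range $[-n,n]$ of each $Y_p$ into $2nk$ intervals of length $1/k$.

The estimators of a linear form are exact, so each $Y_p$ lies in its interval at every feasible point of the underestimating problem. On a square of side $1/k$, the convex envelope of a product has error at most $1/(4k^2)$. The underestimate of $f_u$ is therefore at least $f_u-1/4\ge-1/4$. ∎

**Corollary 1.** *Fix $r\ge3$ and a tolerance between $1/4$ and $\kappa n$. Consider formulations which solve all the problems $(\mathrm A_u)$ with at most $S$ leaves.*

(i) *If $N$ is polynomial in $n$, then $S\ge2^{\Omega(n/\log n)}$.*

(ii) *The least possible value of $NS$ lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.*

(iii) *If only the variables may be split, then $NS\ge2^{\Omega(n)}$.*

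**Proof.** The lower bounds follow from Theorem 1. For the upper bound, take $k=\lceil\sqrt n\rceil$ in Theorem 2. ∎

Theorem 1 also applies to integer programming.

**Corollary 2.** *Consider a mixed-integer linear system with $N$ variables and inequalities in all. Suppose that each $z\in\{0,1\}^m$ is represented by a feasible point $w(z)$, and that the products $z_iz_j$, $i\le j$, are affine functions of $w(z)$. For large $m$ there is a quadratic objective in $z$, with integer coefficients of polynomial magnitude, for which linear programming branch-and-bound on the integer variables needs $S$ leaves, where*

$$\log N\cdot\log2S=\Omega(m/\log m).$$

**Proof.** Encode the points $x\in G$ by binary expansions $z(x)$, with $n=\Theta(m/\log m)$. In these bits, $n^8f_u$ is the square of an affine function with integer coefficients of polynomial magnitude, and its minimum is zero.

Take as factors the coordinates of $w(z(x))$ and the slacks of the inequalities, each in a group by itself. An integer branch is a split at a half-integer. The projection of $P(R)$ is contained in the linear relaxation at the corresponding node. A proof of optimality, even with rounding of the bounds, therefore solves $(\mathrm A_u)$ within $n^{-8}$. Apply Theorem 1(a). ∎

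## 6. Summary

A factorable form which is fixed in advance cannot be short and also solve all quadratic problems on a cube with few regions. Auxiliary variables, exact hulls of the individual operations, and exact ranges of the factors do not change this. For the objectives $(u\cdot x)^2$, length and regions are traded through the product $\log N\cdot\log2S$, whose least value is of order between $n$ and $n\log^2n$. On this family, the freedom to split intermediate factors lowers the exponent of $NS$ from at least order $n$ to $n^{1/2+o(1)}$.

The lower bound does not cover large semidefinite constraints, or arbitrary factors and cuts constructed from the objective. Either device solves these particular problems at once. The factor $\log^2n$ between Theorems 1 and 2 remains open.
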